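# When Horseshoe Regression Beats Optimally Tuned Ridge Regression: A Sharp Threshold for General Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Horseshoe regression is expected to predict better than ridge regression when the orthogonalized coefficients are sparse. Bhadra et al. [2019] established this for orthogonal designs and very large signals. Deb [2021] extended the comparison to designs whose squared condition number is below about 1.475. His theorem requires a fixed number of signals, a signal energy of order $n$, and a range of ridge parameters that excludes the optimal one.

We determine, with the exact constant, how much signal is needed to beat every ridge parameter. Suppose that at most $m=o(n)$ of the $n$ coefficients are non-zero and that the condition number is at most $\kappa=(n/m)^{\gamma+o(1)}$. The critical value of $\|X\beta\|^2/\sigma^2$ is
$$2\left(\sqrt{2-4\gamma}-\sqrt{1-4\gamma}\right)^2m\log\frac nm\quad\text{if }\gamma<\tfrac14,\qquad \frac9{16}\,\frac{\kappa^4m^2}{n}\log^2\frac nm\quad\text{if }\gamma>\tfrac14 .$$
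The boundary case $\gamma=1/4$ is also resolved. Above the critical value, the horseshoe with an explicit global parameter beats optimally tuned ridge for every such design and signal. Just below it, when $m\to\infty$ or $\gamma=0$, there are examples in which ridge beats the horseshoe at every global parameter. We obtain the corresponding thresholds for three-parameter Beta, generalized double Pareto and horseshoe+ priors.

## 1 Introduction

Consider the regression model
$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),\tag{1}$$
where $X$ is a fixed $n\times p$ matrix of rank $n\le p$ and $\sigma^2$ is known. Ridge regression shrinks each principal component of the fit by a factor that depends only on its singular value and on one global parameter. Global-local regression (Polson and Scott [2012]) adds a heavy-tailed local scale to each component, so that large components can escape shrinkage. Its best known instance uses the horseshoe prior of Carvalho et al. [2010].

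Bhadra et al. [2019] compared the predictive risks of the two methods when all singular values equal one. Deb [2021] allowed the singular values to vary slightly. He showed that the horseshoe beats ridge regression with a sufficiently small global parameter. He left open the comparison with optimal ridge regression, and the extension to the three-parameter Beta (TPB) prior of Armagan et al. [2011] and the generalized double Pareto (GDP) prior of Armagan et al. [2013].

We answer both questions by finding the signal energy above which global-local regression is guaranteed to win. In the setting of Deb [2021], the required energy drops from order $n$ to $(6-4\sqrt2)\,m\log(n/m)$, and this constant cannot be lowered. The number $m$ of signals may be any sequence with $m=o(n)$. The individual signals may have any size, and the condition number may grow like any power of $n/m$.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, and Section 4 evaluates the threshold for the horseshoe. Section 5 concludes. All proofs are in the Appendix.

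## 2 The setup and a review of earlier work

### 2.1 Shrinkage estimators as posterior means

Let $X=UDW^\top$ be the singular value decomposition, with singular values $d_1\ge\dots\ge d_n>0$. Put $\alpha=W^\top\beta$ and $\hat\alpha=D^{-1}U^\top y$. As in Bhadra et al. [2019] and Deb [2021], sparsity refers to $\alpha$, and the prior is
$$\alpha_i\mid\lambda_i\sim\mathcal N(0,\sigma^2\tau^2\lambda_i^2)\quad\text{independently}.$$
Ridge regression has $\lambda_i=1$. In global-local regression the $\lambda_i$ are independent copies of a random scale $\lambda$.

We use the standardized quantities
$$\mu_i=\frac{d_i\alpha_i}\sigma,\qquad x_i=\frac{d_i\hat\alpha_i}{\sigma}\sim\mathcal N(\mu_i,1),\qquad \mathcal E=\sum_{i=1}^n\mu_i^2=\frac{\|X\beta\|^2}{\sigma^2},$$
and call $\mathcal E$ the *signal energy*. For $t>0$ let $Z=(1+t^2\lambda^2)^{-1}$ and
$$w_t(x)=1-\mathbb E(Z\mid x)=1-\frac{\mathbb E_\lambda[Z^{3/2}e^{-Zx^2/2}]}{\mathbb E_\lambda[Z^{1/2}e^{-Zx^2/2}]}.$$
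The posterior mean of $\mu_i$ is $x_iw_{\tau d_i}(x_i)$. For $x\sim\mathcal N(\mu,1)$, define the component-wise risk and the mean weight by
$$\rho(t,\mu)=\mathbb E\{xw_t(x)-\mu\}^2,\qquad \omega(t,\mu)=\mathbb E\,w_t(x).$$

### 2.2 Prediction risk and Stein's unbiased risk estimate

For fitted values $\hat y$, put $R=\mathbb E\|\hat y-X\beta\|^2/\sigma^2$. By Stein [1981], the statistic $T=\|y-\hat y\|^2+2\sigma^2\sum_i\partial\hat y_i/\partial y_i$ is unbiased for the predictive risk:
$$\mathbb E(T)=\sigma^2(n+R).$$
It therefore suffices to compare $R$. Writing $u(t)=t^2/(1+t^2)$, its values for global-local and ridge regression are
$$R_G(\tau)=\sum_{i=1}^n\rho(\tau d_i,\mu_i),\qquad R_R(\tau)=\sum_{i=1}^n\left\{\frac{\mu_i^2}{(1+\tau^2d_i^2)^2}+u(\tau d_i)^2\right\}.\tag{2}$$
If $\mathcal E>0$, then $R_R(\tau)<\mathcal E$ for small $\tau$ and $R_R(\tau)<n$ for large $\tau$. Since $\mathcal E$ and $n$ are its limits at $0$ and $\infty$, the function $R_R$ attains its minimum. We call the minimizing estimator *optimal ridge*. Its parameter depends on the unknown $\beta$.

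### 2.3 A class of global-local priors

**Definition 1.** A prior has *tail index* $\nu\in(0,2]$ if $\log\lambda$ has a positive log-concave density $f$ on $\mathbb R$ and $s^{-1}\log f(s)\to-\nu$ as $s\to\infty$.

Schmidt and Makalic [2018] observed that the common shrinkage priors are log-concave on this scale. The definition covers the following cases.

1. **Horseshoe.** Here $f(s)=1/(\pi\cosh s)$ and $\nu=1$.
2. **TPB with $a>0$ and $0<b\le1$.** Here $f(s)\propto e^{2as}(1+e^{2s})^{-(a+b)}$ and $\nu=2b$.
3. **GDP with shape $0<a\le2$.** Here $\lambda$ is proportional to $G_1^{1/2}/G_a$, for independent Gamma variables of shapes $1$ and $a$, and $\nu=a$.
4. **Horseshoe+** (Bhadra et al. [2017]). Here $\lambda$ is a product of two independent half-Cauchy variables and $\nu=1$.

In the last two cases $f$ is a convolution of log-concave densities, and so is log-concave.

### 2.4 Earlier comparisons of prediction risk

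For $D=I$ and $\tau=1$, Bhadra et al. [2019] bounded the predictive risk of the horseshoe at a null component by $1.75\sigma^2$. They deduced that it beats ridge regression tuned by Stein's estimate when a few very large signals make $\|\alpha\|^2/n$ large. The closest result to ours is the following extension.

**Theorem 1** (Deb [2021], Theorem 6). *Suppose that $\alpha$ has a fixed number of non-zero components, all diverging, and that $\|\alpha\|^2/n\to K\sigma^2$ for a large constant $K$. Suppose that $\eta^{-1}\le\tau_H^2d_i^2\le1$ for all $i$, where $\eta$ is a constant below approximately $1.475$. Then, for $\tau_R$ below an explicit bound and $n$ large, the horseshoe with parameter $\tau_H$ and ridge regression with parameter $\tau_R$ satisfy*
$$n^{-1}\mathbb E(T^H)<2\sigma^2<n^{-1}\mathbb E(T^R).$$
*The left side is bounded by a constant in $(1.743\sigma^2,2\sigma^2)$ that depends on $\eta$.*

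The second inequality says that ridge regression is worse than least squares. By Section 2.2 this never holds for optimal ridge, so a different argument is needed there.

Other related work concerns worst-case risk. Linear rules are known to be suboptimal over sparse classes (Donoho and Johnstone [1994]). The horseshoe attains the sparse minimax rate (van der Pas et al. [2014]) and the exact minimax constant (Ghosh and Chakrabarti [2017]). Han [2026] ranks optimally calibrated global-local priors by the higher-order terms of their maximum risk.

Guo et al. [2022] compare optimally tuned linear and thresholding rules for an orthogonal design. They find that linear shrinkage beats soft and hard thresholding for signals of size $o(\sqrt{\log(n/m)})$, and loses for signals much larger than $\sqrt{\log(n/m)}$. We borrow their idea of comparing the small improvements that estimators make over the zero estimator. For well-conditioned designs, our transition lies between their two regimes.

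## 3 Main ideas and results

We first bound the component-wise risk for an arbitrary singular value, and then use this bound to locate the threshold. Throughout, $\alpha$ has at most $m$ non-zero components and $d_1/d_n\le\kappa$. Both $m\ge1$ and $\kappa\ge1$ may depend on $n$. We write
$$N=n/m,\qquad L=\log N,\qquad\Lambda=\log(N\kappa),$$
and all asymptotic statements assume $N\to\infty$.

### 3.1 Predictive risk of global-local regression for a general design

**Theorem 2.** *For every distribution of $\lambda$, every $t>0$ and every $\mu\in\mathbb R$,*
$$\rho(t,\mu)\le\omega(t,\mu)+\{1-\omega(t,\mu)\}\mu^2.\tag{3}$$
*Moreover $\rho(t,0)\le\omega(t,0)\le\mathbb E_\lambda\,u(t\lambda)$. For the horseshoe the last quantity equals $t/(1+t)$.*

**Remark 1.** For the horseshoe, a null component has predictive risk at most $\sigma^2\{1+\tau d_i/(1+\tau d_i)\}$. This is below $2\sigma^2$ for every $\tau$ and $d_i$. It is at most $1.5\sigma^2$ when $\tau d_i\le1$, which improves the constants $1.75$ and $1.743$ above. The proof is in A.1.

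**Corollary 1.** *The following hold for the horseshoe.*

*(a) If $\tau d_1\le1$ and $\tau d_n$ is bounded away from zero, then $n^{-1}\mathbb E(T^H)\le(1.5+o(1))\sigma^2$.*

*(b) If $\tau=m/(nd_1)$, then $R_G(\tau)\le(2+o(1))m\Lambda$. In contrast, if $\mathcal E\ge16m$ and $n$ is large, ridge regression with any data-dependent parameter has $R\ge\min(\mathcal E,n/\kappa^4)/32$.*

**Remark 2.** Under the hypotheses of Theorem 1 with $\tau_H$ fixed, $\mathcal E$ has order $n$. Part (b) then gives $R=O(\log n)$ for the horseshoe, while every tuning of ridge has $R$ at least of order $n$. The upper bound in (b) is a version, for unequal singular values, of the known minimax bounds in Section 2.4. The proof is in A.3.

### 3.2 Comparison with optimal ridge regression

Assume that
$$\log\Lambda=o(L),\qquad \frac{\log\kappa}{L}\to\gamma\in[0,\infty].\tag{4}$$
The first condition is automatic if $\gamma<\infty$. For $0\le\gamma\le1/4$ define
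$$r_\nu(\gamma)=\left(\max\left\{\sqrt{2-4\gamma}-\sqrt{1-4\gamma},\ \sqrt{2+\nu\gamma}-1\right\}\right)^2 .$$
Also put
$$c_\nu=2-\frac\nu2,\qquad B=\frac N{\kappa^4L},\qquad A=\max_{v\ge0}\,(1+v)^2(c_\nu-Bv^2).$$

**Definition 2.** The *critical energy* is
$$\mathcal E^*=\begin{cases}2r_\nu(\gamma)\,mL,&\gamma<1/4,\\ \max(2,A)\,mL,&\gamma\ge1/4.\end{cases}$$

Next we specify the global parameter. Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/20$. Let $\tau_0$ be the smallest $\tau$ for which
$$V(\tau):=\sum_{i:\ \tau d_i\le1}(\tau d_i)^4\ \ge\ m\Lambda^2 .$$
We show in A.4 that $\tau_0$ exists for large $n$. Set
$$\tau^*=N^{1/4-1/\nu-\delta}\,\min(1,\tau_0d_1)^{4/\nu}\,\tau_0.\tag{5}$$
This choice uses the singular values and the bounds $m$ and $\kappa$. It uses neither $y$ nor the positions and sizes of the signals.

**Theorem 3.** *Let the prior have tail index $\nu\in(0,2]$, assume (4), and fix $\varepsilon\in(0,1)$. The following hold for all sufficiently large $n$.*

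*(a) For every design with $d_1/d_n\le\kappa$, and every $\alpha$ with at most $m$ non-zero components and $\mathcal E\ge(1+\varepsilon)\mathcal E^*$,*
$$R_G(\tau^*)<\min_{\tau>0}R_R(\tau).$$

*(b) Suppose that $m\to\infty$ or $\gamma=0$. Then there exist a design with $d_1/d_n\le\kappa$, and an $\alpha$ with at most $m$ non-zero components and $\mathcal E\ge(1-\varepsilon)\mathcal E^*$, such that*
$$\min_{\tau>0}R_R(\tau)<\inf_{\tau>0}R_G(\tau).$$

**Remark 3.** Part (a) implies that optimal global-local regression beats optimal ridge. Part (b) shows that the threshold cannot be lowered, even if the global parameter is chosen with knowledge of $\beta$. The proofs are in A.4 and A.5.

**Remark 4.** The constant for $\gamma=0$ arises as follows. Take the horseshoe, $D=I$, and $m$ signals with $\mu_i^2=2rL$, and ignore factors $N^{o(1)}$. Optimal ridge improves on the zero estimator by $m/N$. The horseshoe with $\tau$ slightly below $N^{-2}$ spends less than this on the null components. It leaves an observation almost unshrunk beyond $2\sqrt L$, and a signal reaches that level with probability $N^{-(\sqrt2-\sqrt r)^2}$. By (3), the horseshoe wins once $\sqrt2-\sqrt r<1$. Exponents of this form are familiar from sparse signal detection (Donoho and Jin [2004]).

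**Remark 5.** The change at $\gamma=1/4$ comes from the null risk at a small scale $t$. This is about $t^4$ for ridge and about $t$ for the horseshoe. If the singular values of the signals exceed those of the null components by a factor $N^{1/4}$, ridge can keep the former and suppress the latter. The horseshoe needs a global parameter smaller by a further factor $N^{3/4}$, which can cost $\frac32L$ per signal. Ridge stays ahead until its own bias and variance exceed $\frac32mL$.

## 4 The threshold for horseshoe regression

For $\nu=1$ the first term in $r_\nu(\gamma)$ is the larger one. Indeed, the two terms agree at $\gamma=0$. The first is convex with initial slope $2-\sqrt2$, and the second is concave with initial slope $1/(2\sqrt2)$.

The maximizer in the definition of $A$ solves $c_\nu=Bv(1+2v)$. When $\gamma>1/4$ we have $B\to0$, and hence $A\sim c_\nu^2/(4B)$. Table 1 follows from these two facts.

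**Table 1.** Critical energy for the horseshoe, evaluated from Definition 2.

| Condition number $\kappa$ | Critical energy $\mathcal E^*$ |
|---|---|
| bounded, or $N^{o(1)}$ | $(6-4\sqrt2)\,mL\approx0.343\,mL$ |
| $N^{1/16}$ | $0.417\,mL$ |
| $N^{1/8}$ | $0.536\,mL$ |
| $N^{3/16}$ | $0.764\,mL$ |
| $N^\gamma$ with $\gamma\uparrow1/4$ | approaches $2\,mL$ |
| $N^\gamma$ with $\gamma>1/4$ | $(9/16+o(1))\,\kappa^4m^2L^2/n$ |

The table applies to every prior with $\nu=1$. This includes the horseshoe+, the TPB prior with $b=1/2$ and the GDP prior with $a=1$. The first row holds for every $\nu\in(0,2]$.

For well-conditioned designs the critical energy is about one sixth of the minimax risk $2mL$. A comparison based on minimax bounds, such as Corollary 1, therefore cannot reach it. Near this threshold the difference between the two risks can be of smaller order than the risks themselves. For $\gamma>1/4$, the example in A.5 has ridge winning by a constant factor in $R$.

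## 5 Conclusion

We have found the signal energy above which a global-local posterior mean predicts better than optimally tuned ridge regression, uniformly over designs with a given bound on the condition number. It has order $m\log(n/m)$ until the condition number reaches about $(n/m)^{1/4}$, and grows with the fourth power of the condition number after that.

The threshold is a uniform one, and a particular design and signal may favour the horseshoe at a lower energy. When $m$ is bounded and $\gamma>0$, we prove that the threshold is sufficient but do not claim that it is sharp. The parameter (5) requires a bound on the sparsity. It would be interesting to know whether a data-driven parameter can attain the same threshold, and what the threshold is for tails lighter than $\nu=2$.

## A Appendix

Below, $\xi$ is a standard normal variable. The positive constants $c$ and $C$ may change from line to line. They may depend on the prior and on fixed auxiliary parameters, but not on $n$. All $o(1)$ terms are uniform in the component index $i$.

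### A.1 Proof of Theorem 2

*Proof.* Write $w=w_t$ and $\omega=\omega(t,\mu)$. Differentiation gives $w'(x)=x\operatorname{Var}(Z\mid x)$. Since $0\le Z\le1$, we have $\operatorname{Var}(Z\mid x)\le w(1-w)$. Stein's identity yields
$$\mathbb E[(x-\mu)xw]=\mathbb E[w+xw']\le\omega+\mathbb E[x^2w]-\mathbb E[x^2w^2].$$
Thus $\mathbb E[x^2w^2]\le\omega+\mu\mathbb E[xw]$, and so
$$\rho(t,\mu)=\mu^2-2\mu\mathbb E[xw]+\mathbb E[x^2w^2]\le\mu^2+\omega-\mu\mathbb E[xw].$$
Stein's identity also gives $\mu\mathbb E[xw]=\mu^2\omega+\mu\mathbb E[w']$. The function $w'$ is odd and is non-negative on $(0,\infty)$. Hence $\mu\mathbb E[w']\ge0$, which proves (3).

Under the prior predictive distribution, $x=(1+t^2\lambda^2)^{1/2}\xi$ with $\xi$ independent of $\lambda$, so $|x|\ge|\xi|$. Since $w$ is non-decreasing in $|x|$, the quantity $\omega(t,0)=\mathbb Ew(\xi)$ is at most the prior predictive mean of $w(x)$. That mean is $\mathbb E_\lambda(1-Z)=\mathbb E_\lambda u(t\lambda)$. For the horseshoe,
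$$\mathbb E_\lambda Z=\frac2\pi\int_0^\infty\frac{\mathrm d\lambda}{(1+\lambda^2)(1+t^2\lambda^2)}=\frac1{1+t}.\qquad\square$$

### A.2 Two lemmas on the shrinkage weight

The lemmas say that the posterior mean acts like a threshold rule at $\sqrt{2\nu\log(1/t)}$. Estimates of this kind are due to van der Pas et al. [2014] and Ghosh and Chakrabarti [2017]. We prove the versions needed here, for a prior with tail index $\nu\in(0,2]$.

**Lemma 1.**

*(a) $w_t(x)$ is non-decreasing in $t$.*

*(b) For $0<\nu'<\nu$ and $t\le1$, we have $w_t(x)\le Ct^{\nu'}e^{x^2/2}$.*

*(c) Fix $a>1$. For all small $t$, all $t'\ge t$ and all $|x|\ge a\sqrt{2\nu\log(1/t)}$, we have $1-w_{t'}(x)\le C/x^2$.*

*Proof.* (a) The variable $s=\log(t\lambda)$ has prior density $f(s-\log t)$. By log-concavity, this family has a monotone likelihood ratio in $s$. The likelihood of $x$ depends only on $s$, so the posterior of $s$ is stochastically increasing in $t$. Finally, $1-Z$ is an increasing function of $s$.

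(b) The posterior is proportional to $Z^{1/2}e^{(1-Z)x^2/2}$ times the prior. Hence
$$w_t(x)\le e^{x^2/2}\,\frac{\mathbb E_\lambda(1-Z)}{\mathbb E_\lambda Z^{1/2}}.$$
The denominator is bounded below for $t\le1$. For the numerator, use $1-Z\le(t\lambda)^{\nu'}$ and $\mathbb E\lambda^{\nu'}<\infty$.

(c) By (a) and symmetry, we may take $t'=t$ and $x\ge1$. The slopes of the concave function $\log f$ decrease to $-\nu$, so $e^{\nu s}f(s)$ is non-decreasing. Let $g$ be the prior density of $\ell=t\lambda$. Then $\ell^{1+\nu}g(\ell)$ is non-decreasing, and it is at least $t^\nu f(0)$ for $\ell\ge t$. For $x\le\ell\le2x$ we have $1/(5x^2)\le Z\le1/x^2$. Integrating over this interval gives
$$\mathbb E_\lambda[Z^{1/2}e^{-Zx^2/2}]\ge ct^\nu x^{-1-\nu}.$$

Choose $\theta\in(0,1/2)$ with $1-\theta>a^{-2}$. Since $t^{-\nu}\le e^{x^2/(2a^2)}$,
$$\mathbb P(Z>1-\theta\mid x)\le Cx^{1+\nu}t^{-\nu}e^{-(1-\theta)x^2/2}\le C/x^2 .$$
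The complementary event is $\ell\ge\ell_0:=\sqrt{\theta/(1-\theta)}$, where $\ell_0<1$. On this event $\theta\ell^{-2}\le Z\le\ell^{-2}$. Since $Z$ decreases in $\ell$ and $\ell^{1+\nu}g(\ell)$ is non-decreasing, Chebyshev's covariance inequality gives
$$\mathbb E(Z\mid x,\ell\ge\ell_0)\le\frac{\int_{\ell_0}^\infty Z^{3/2}e^{-Zx^2/2}\ell^{-1-\nu}\,\mathrm d\ell}{\int_{\ell_0}^\infty Z^{1/2}e^{-Zx^2/2}\ell^{-1-\nu}\,\mathrm d\ell}\le\frac{\int_0^\infty\ell^{-4-\nu}e^{-\theta x^2/(2\ell^2)}\,\mathrm d\ell}{cx^{-1-\nu}}=\frac C{x^2}.$$
Adding the two bounds proves (c). $\square$

**Lemma 2.**

*(a) For $0<\nu'<\nu$, $t\le1$ and $|\mu|\le1$, we have $\omega(t,\mu)\le Ct^{\nu'}$.*

*(b) As $t\to0$, $\ \sup_{t'\ge t}\sup_\mu\rho(t',\mu)\le(2\nu+o(1))\log(1/t)$.*

*(c) Fix $Q,r>0$. Uniformly over $t^\nu\ge N^{-Q-o(1)}$ and $\mu^2\ge2rL$,*
$$\omega(t,\mu)\ge N^{-(\sqrt Q-\sqrt r)_+^2-o(1)},\qquad\rho(t,0)\ge N^{-Q-o(1)}.$$

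*(d) Fix $Q>r\ge0$. Uniformly over $t^\nu\le N^{-Q+o(1)}$ and $\mu^2\le(2r+o(1))L$,*
$$\mu^2-\rho(t,\mu)\le N^{-(\sqrt Q-\sqrt r)^2+o(1)}.$$

*Proof.* (a) and (d). For $\theta\in(0,1)$ we have $w_t\le w_t^\theta$. For $t\le1$, Lemma 1(b) and a Gaussian integral give
$$\mathbb E[(1+|x|)w_t(x)]\le C(1+|\mu|)\,t^{\theta\nu'}\exp\left\{\frac{\theta\mu^2}{2(1-\theta)}\right\}.$$
Part (a) follows because $\theta\nu'$ can be any number in $(0,\nu)$. Under the hypotheses of (d),
$$\mu^2-\rho(t,\mu)\le2|\mu|\,\mathbb E[|x|w_t(x)]\le N^{-\theta Q\nu'/\nu+\theta r/(1-\theta)+o(1)}.$$
Now let $\nu'\uparrow\nu$ and $\theta\uparrow1-\sqrt{r/Q}$.

(b) Put $\zeta=\sqrt{2\nu\log(1/t)}$ and fix $a>1$. By (3), $\rho\le1+\mu^2(1-\omega)$. This is at most $1+a^4\zeta^2$ if $|\mu|\le a^2\zeta$. Otherwise $|x|\ge|\mu|/a>a\zeta$, except on an event of probability at most $e^{-(1-1/a)^2\mu^2/2}$. Lemma 1(c) then gives $\mu^2(1-\omega)\le C$. Let $a\downarrow1$.

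(c) Fix $a>1$. By Lemma 1(c), for large $n$ we have $w_t(x)\ge1/2$ whenever $|x|\ge a\sqrt{2QL}$. Hence
$$\omega(t,\mu)\ge\tfrac12\,\mathbb P\big(\xi\ge a\sqrt{2QL}-\sqrt{2rL}\big),\qquad\rho(t,0)\ge\tfrac14\,\mathbb P\big(\xi\ge a\sqrt{2QL}\big).$$
Apply the Gaussian tail asymptotics and let $a\downarrow1$. $\square$

### A.3 Proof of Corollary 1

*Proof.* (a) Each null component contributes at most $1/2$ to $R_G$, by Theorem 2. Each of the $o(n)$ signals contributes $O(1)$, by Lemma 2(b) at a small fixed $t$.

(b) By Theorem 2 the null components contribute at most $n\tau d_1=m$. Since $\tau d_n\ge e^{-\Lambda}$, Lemma 2(b) bounds the contribution of each signal by $(2+o(1))\Lambda$.

For ridge regression, let $S$ be a set of $m$ indices containing the support of $\alpha$, and put $e=x-\mu\in\mathbb R^n$. For large $n$, with probability at least $1/2$, both $\|e_S\|^2\le4m$ and $\|e_{S^c}\|^2\ge n/2$. Work on this event.

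If $\tau d_1\le1$, all ridge weights are at most $1/2$. The loss on $S$ is then at least $(\|\mu\|-\|e_S\|)^2/4\ge\mathcal E/16$. If $\tau d_1>1$, all weights exceed $1/(2\kappa^2)$. The loss on $S^c$ is then at least $n/(8\kappa^4)$. These bounds cover all $\tau$ simultaneously, and the claim follows. $\square$

### A.4 Proof of Theorem 3(a)

*Proof.* Suppose that the assertion fails for infinitely many $n$. Along these $n$ there are admissible designs, signals and parameters $\tau$ with
$$R_R(\tau)\le R_G(\tau^*).\tag{6}$$
We derive a contradiction, passing to subsequences as needed. Let $S$ be a set of exactly $m$ indices containing the support of $\alpha$, and write
$$s_i=\tau_0d_i,\qquad t_i=\tau d_i,\qquad t_i^*=\tau^*d_i.$$
We use two elementary facts. The first is that $\sqrt{1+\varepsilon/2}-1\ge0.22\varepsilon$. The second is that $A\ge\max_vv^2(c_\nu-Bv^2)\ge1/(4B)$, since $c_\nu\ge1$. In particular,
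$$\mathcal E\ge\frac{m\kappa^4L^2}{4N}\qquad\text{if }\gamma\ge1/4.\tag{7}$$

**(I) The parameter $\tau_0$.** The singular values are covered by at most $1+\log_2\kappa\le2\Lambda$ intervals of the form $(d/2,d]$. One of them contains at least $n/(2\Lambda)$ singular values. For this $d$ we have $V(1/d)\ge n/(32\Lambda)$, which exceeds $m\Lambda^2$ for large $n$ by (4). The function $V$ tends to zero at zero, is left-continuous, and jumps only downwards. Therefore $\tau_0$ exists and $V(\tau_0)=m\Lambda^2$. In particular $s_n\le1$ and $s_1\le\kappa$.

Let $J=\{i:s_i>1\}$. For $j\ge0$, fewer than $16m\Lambda^2$ of the $s_i$ lie in $(2^j,2^{j+1}]$, since otherwise $V(\tau_0/2^{j+1})\ge m\Lambda^2$. Hence
$$|J|\le32m\Lambda^3=mN^{o(1)}.$$
From $(n-|J|)s_n^4\le m\Lambda^2\le ns_1^4$ we obtain
$$s_n\le N^{-1/4+o(1)},\qquad N^{-1/4}\le s_1\le\kappa N^{-1/4+o(1)}.\tag{8}$$
Along a subsequence, therefore,
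$$\min(1,s_1)^4=N^{-h+o(1)}\qquad\text{with }\max(0,1-4\gamma)\le h\le1.$$
By (5),
$$(\tau^*/\tau_0)^\nu=N^{\nu/4-1-h-\nu\delta+o(1)},\qquad\tau^*/\tau_0\le N^{-1/4}.\tag{9}$$

**(II) First bounds on the risks.** For $0<\nu'<\nu$, Hölder's inequality gives $\sum_{i\notin J}s_i^{\nu'}\le n(\Lambda^2/N)^{\nu'/4}$. Take $\nu'$ close to $\nu$. Then Lemma 2(a) and (9) give
$$\sum_{i\notin J,\ |\mu_i|\le1}\omega(t_i^*,\mu_i)\le mN^{1-(\nu'/\nu)(1+h+\nu\delta)+o(1)}\le mN^{-h-\nu\delta/2}.\tag{10}$$
By (8), (9) and $s_n\ge s_1/\kappa$, we have $t_n^*\ge e^{-C\Lambda}$. Lemma 2(b) yields
$$\Theta:=\max_i\sup_\mu\rho(t_i^*,\mu)\le C\Lambda.$$
Since $\rho(t,0)\le\omega(t,0)\le1$, it follows that $R_G(\tau^*)\le m\Theta+|J|+o(m)$. By (2) and (6),
$$\frac{\mathcal E}{(1+t_1^2)^2}\le mN^{o(1)}.\tag{11}$$

**(III) The null components in $J$.** We claim that
$$\sum_{i\in J\setminus S}\{\rho(t_i^*,0)-u(t_i)^2\}\le o(m).\tag{12}$$
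Because $|J|\le mN^{o(1)}$, it suffices to bound every term by a fixed negative power of $N$. If $s_i<N^{1/8}$, then $t_i^*\le N^{-1/8}$, and Lemma 2(a) gives such a bound.

The remaining terms occur only when $s_1\ge N^{1/8}$. If this holds along a subsequence, then (8) forces $\gamma\ge3/8$. By (7) and (8), $\mathcal E\ge ms_1^4N^{-o(1)}$. Then (11) gives $t_1\ge s_1N^{-o(1)}$, that is, $\tau\ge\tau_0N^{-o(1)}$. Thus each term with $s_i\ge N^{1/8}$ is at most
$$1-u(t_i)^2\le2/t_i^2\le N^{-1/5}.$$
This proves (12).

Combining (2), (6), (10) and (12), we get
$$0\ \ge\sum_{i\notin S\cup J}u(t_i)^2+\sum_{i\in S}\left\{\frac{\mu_i^2}{(1+t_i^2)^2}-\rho(t_i^*,\mu_i)\right\}-o(m).\tag{13}$$
The second sum is at least $-Cm\Lambda$. If $\tau\ge\tau_0$, the first sum is at least $\frac14\sum_{i\notin S\cup J}s_i^4\ge m(\Lambda^2-1)/4$, which contradicts (13). So $\tau<\tau_0$ for large $n$, and $t_i\le s_i$ for all $i$.

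**(IV) The case $h>0$.** Here $s_1\to0$ and $J$ is empty. By (11), $\mathcal E\le mN^{o(1)}$, so (7) rules out $\gamma>1/4$. Write $r_*=r_\nu(\gamma)$. Then $\mathcal E\ge2(1+\varepsilon)r_*mL$. This also holds at $\gamma=1/4$, where $r_*=1$.

Put $z=\tau^2/\tau_0^2$. We have $(1+t^2)^{-2}\ge1-2t^2$, and $u(t)^2\ge t^4/4$ for $t\le1$. The improvement of ridge over the zero estimator therefore satisfies
$$\mathcal E-R_R(\tau)\le2\mathcal Es_1^2z-\tfrac14m\Lambda^2z^2\le\frac{4\mathcal E^2s_1^4}{m\Lambda^2}\le mN^{-h+o(1)}.\tag{14}$$

For the global-local estimator, (9) and $s_i\ge s_1/\kappa$ give
$$(t_i^*)^\nu\ge N^{-Q-\nu\delta-o(1)},\qquad Q=1+h+\nu\left(\gamma-\frac{1-h}4\right)\ge1.$$
We can write $Q=(1+\nu\gamma-\nu/4)+(1+\nu/4)h$, with both coefficients positive. Hence $\sqrt Q-\sqrt h$ is a convex function of $\sqrt h$. Its values at $h=1-4\gamma$ and $h=1$ are the two terms in the definition of $r_\nu(\gamma)$. It follows that $\sqrt Q-\sqrt h\le\sqrt{r_*}$.

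Let $r=(1+\varepsilon/2)r_*$. Then $\sqrt r-\sqrt{r_*}\ge0.22(\sqrt2-1)\varepsilon>\delta$, while $\sqrt{Q+\nu\delta}\le\sqrt Q+\delta$. Therefore
$$\sqrt{Q+\nu\delta}-\sqrt r<\sqrt h.$$
By Lemma 2(c), there is a fixed $h'<h$ such that $\omega(t_i^*,\mu_i)\ge N^{-h'}$ whenever $\mu_i^2\ge2rL$. There are at most $m$ such components, and they carry energy at least $\mathcal E-2rmL\ge\varepsilon r_*mL$. By (3) and (10),
$$\mathcal E-R_G(\tau^*)\ge\sum_i(\mu_i^2-1)\,\omega(t_i^*,\mu_i)\ge(\varepsilon r_*L-1)\,mN^{-h'}-mN^{-h-\nu\delta/2}.$$
For large $n$ this exceeds the right side of (14), contradicting (6).

**(V) The case $h=0$.** Here $\gamma\ge1/4$ and $s_1\ge N^{-o(1)}$. Put $M=\max(2,A)$ and $v=t_1^2$. Since $t_n\le s_n\to0$ and $|S\cup J|=o(n)$,
$$\sum_{i\notin S\cup J}u(t_i)^2\ge(1-o(1))\,nt_n^4\ge(1-o(1))\,Bv^2\,mL.\tag{15}$$
Split $S$ into $S_1=\{i\in S:t_i\ge1/\Lambda\}$ and $S_2=S\setminus S_1$. Define
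$$\phi=\frac{|S_1|}m,\qquad e_j=\frac1{mL}\sum_{i\in S_j}\mu_i^2\quad(j=1,2),$$
so that $e_1+e_2\ge(1+\varepsilon)M$.

For $i\in S_1$ we have $s_i\ge N^{-o(1)}$, and hence $t_i^*\ge N^{1/4-1/\nu-\delta-o(1)}$. By Lemma 2(b), $\rho(t_i^*,\mu_i)\le(c_\nu+2\nu\delta+o(1))L$. So the contribution of $S_1$ to (13) is at least
$$mL\left\{\frac{e_1}{(1+v)^2}-c_\nu\phi-4\delta-o(1)\right\}.\tag{16}$$

For every $i$ we have $t_i^*\ge N^{1/4-1/\nu-\delta-o(1)}/\kappa$. Also
$$\log\kappa=\frac14\log\frac N{BL}\le\frac L4+\frac1{4B}\le\frac L4+M.$$
Lemma 2(b) and $M\ge2$ now give a second bound on $\Theta$:
$$\Theta\le(2+2\nu\delta+o(1))L+CM\le(1+\nu\delta+o(1))ML.$$

Put $k=1-2\Lambda^{-2}$. By (3), the term of (13) with index $i\in S_2$ is at least
$$k\mu_i^2-\min(\mu_i^2+1,\Theta)\ge(k\mu_i^2-\Theta)_+-2.$$
This inequality is clear if $k\mu_i^2\ge\Theta$. Otherwise $\mu_i^2\le C\Lambda$, so that $(1-k)\mu_i^2\le1$ for large $n$, and it holds again. Summing, the contribution of $S_2$ is at least
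$$mL\,e'-2m,\qquad e'=\{ke_2-(1-\phi)\Theta/L\}_+.\tag{17}$$
The second bound on $\Theta$ shows that
$$e_1+e'\ge(\phi+\varepsilon-\nu\delta-o(1))M\ge(\phi+\varepsilon/2)A.$$

Define the non-decreasing function $\psi(e)=\min_{z\ge0}\{Bz^2+e/(1+z)^2\}$. Substituting (15)–(17) into (13) and dividing by $mL$, we find
$$0\ge(1-o(1))\,\psi\big((\phi+\varepsilon/2)A\big)-c_\nu\phi-4\delta-o(1).\tag{18}$$
The function $\psi$ is concave with $\psi(0)=0$, and $\psi(A)=c_\nu$ by the definition of $A$. Moreover $\psi(ae)\ge\sqrt a\,\psi(e)$ for $a\ge1$. To see this, substitute $z=a^{1/4}z'$ and use $1+z\le a^{1/4}(1+z')$.

Take $a=1+\varepsilon/2$. Since $\phi\le1$,
$$\psi\big((\phi+a-1)A\big)\ge\frac{\phi+a-1}a\,\psi(aA)\ge c_\nu\frac{\phi+a-1}{\sqrt a}\ge c_\nu(\phi+\sqrt a-1).$$
So the right side of (18) is at least $0.22\varepsilon-0.2\varepsilon-o(1)$. This is positive for large $n$, a contradiction. $\square$

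### A.5 Proof of Theorem 3(b)

*Proof.* It suffices to specify the pairs $(d_i,\mu_i)$, in any order. Any positive $d_i$ are the singular values of some design, and we can then take $\alpha_i=\sigma\mu_i/d_i$ and $\beta=W\alpha$.

**(I) The case $\gamma<1/4$.** Choose $g\in\{0,\gamma\}$ so that, with $h=1-4g$ and $\Delta=\nu(\gamma-g)$,
$$\sqrt{r_\nu(\gamma)}=\sqrt{1+h+\Delta}-\sqrt h.$$
Let $r=(1-\varepsilon/2)r_\nu(\gamma)$. By continuity, there are $h_1>h_0>h$ with
$$\sqrt r<\sqrt{1+h_1+\Delta}-\sqrt{h_1}.\tag{19}$$

If $\gamma>0$, put $m'=\lceil m/L\rceil$. Let $d_0=1$ if $g=0$, and $d_0=1/\kappa$ if $g=\gamma$. Use three groups of components:

| Group | Number | $d_i$ | $\mu_i^2$ |
|---|---|---|---|
| 1 | $m'$ | $1$ | $1$ |
| 2 | $m-m'$ | $1/\kappa$ | $2rL$ |
| null | $n-m$ | $d_0$ | $0$ |

Since $m\to\infty$, we have $m'=o(m)$. Hence $\mathcal E\ge(1-\varepsilon)\mathcal E^*$ for large $n$.

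If $\gamma=0$, take instead $d_0=1$, all $d_i=1$, and $m$ signals with $\mu_i^2=2rL$. The energy condition then holds for every $m\ge1$. These signals serve as group 1, with $m'=m$, in the ridge bound below, and as group 2 in the global-local bound. In all cases $d_0=N^{-g+o(1)}$.

Ridge regression with $\tau^2=N^{-h_0}$ satisfies
$$\mathcal E-R_R(\tau)\ge m'\tau^2-m'\tau^4-n\tau^4d_0^4\ge mN^{-h_0-o(1)},$$
because $n\tau^4d_0^4=mN^{h-2h_0+o(1)}$ and $h<h_0$. It remains to show that, for large $n$,
$$\sup_\tau\{\mathcal E-R_G(\tau)\}\le mN^{-h_1}.\tag{20}$$

Take any sequence of parameters $\tau$. Pass to a subsequence on which $-\nu\log(\tau d_0)/L\to q\in[-\infty,\infty]$. If $q<1$, Lemma 2(c) shows that the null components contribute at least $mN^c$ to $R_G$. This exceeds $\mathcal E$, so $\mathcal E-R_G<0$.

If $q\ge1$, put $q'=\min(q,1+h_1)$. The function $z\mapsto\sqrt{z+\Delta}-\sqrt{z-1}$ decreases on $[1,\infty)$, so (19) gives
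$$\sqrt{q'+\Delta}-\sqrt r>\sqrt{q'-1}.$$
Apply Lemma 2(d) to group 2 with $Q=q'+\Delta$. Apply it to group 1 with $Q=q'-\nu g>q'-1/2$ and with $0$ in place of $r$. Together these give, for some $c>0$,
$$\sum_{i:\ \mu_i\ne0}\{\mu_i^2-\rho(\tau d_i,\mu_i)\}\le mN^{1-q'-c}.$$
If $q\ge1+h_1$, this is at most $mN^{-h_1}$. Otherwise $q'=q$, and by Lemma 2(c) the null components contribute at least $mN^{1-q-o(1)}$ to $R_G$. In that case $\mathcal E-R_G<0$. The sequence $\tau$ was arbitrary, so (20) follows.

**(II) The case $\gamma\ge1/4$, for those $n$ with $A\le2$.** We have $r_\nu(\gamma')\to1$ as $\gamma'\uparrow1/4$. Apply (I) with $\varepsilon/2$ in place of $\varepsilon$ and with condition number $N^{\gamma'}$, where $\gamma'<1/4$ is close to $1/4$. This condition number is at most $\kappa$ for large $n$. The resulting example has $\mathcal E\ge2(1-\varepsilon)mL=(1-\varepsilon)\mathcal E^*$.

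**(III) The case $\gamma\ge1/4$, for those $n$ with $A>2$.** Decreasing $\varepsilon$ only strengthens the assertion, so assume that $2(1-\varepsilon)\ge c_\nu$. Let $v$ attain the maximum defining $A$. The first order condition gives
$$Bv^2=\frac{c_\nu v}{1+2v}\le\frac{c_\nu}2.$$
Since $c_\nu(1+v)^2\ge A>2$ and $c_\nu<2$, both $v$ and $Bv^2$ are bounded away from zero. Put $d_0=\sqrt v/\kappa$. Then $d_0^4=Bv^2L/N=N^{-1+o(1)}$. Use the following components:

| Group | Number | $d_i$ | $\mu_i^2$ |
|---|---|---|---|
| 1 | $1$ | $\sqrt v$ | chosen so that $\mathcal E=(1-\varepsilon)A\,mL$ |
| 2 | $m-1$ | $\min(\sqrt v,L)$ | $(1-\varepsilon/4)c_\nu L$ |
| null | $n-m$ | $d_0$ | $0$ |

The choice in the first row is possible because $(1-\varepsilon)A\ge c_\nu$. Since $d_0\to0$, the condition number equals $\kappa$ for large $n$.

Ridge regression with $\tau=1$ satisfies
$$R_R(1)\le\frac{\mathcal E}{(1+v)^2}+\frac{2mL}{L^4}+m+nd_0^4=mL\{(1-\varepsilon)(c_\nu-Bv^2)+Bv^2+o(1)\}.$$
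Using $Bv^2\le c_\nu/2$, we obtain
$$R_R(1)\le(1-\varepsilon/2+o(1))\,c_\nu mL.\tag{21}$$

For the global-local estimator, take any sequence $\tau$ and define $q$ along a subsequence as in (I). If $q<1$, the null components contribute at least $mN^c$, which exceeds the bound (21). If $q\ge1$, the components of group 2 have
$$(\tau d_i)^\nu\le(\tau d_0)^\nu(L/d_0)^\nu\le N^{-1+\nu/4+o(1)}=N^{-c_\nu/2+o(1)}.$$
Apply Lemma 2(d) with $Q=c_\nu/2$ and $r=(1-\varepsilon/4)c_\nu/2$. Each of these components has risk at least $\mu_i^2-o(1)$. Since $m\to\infty$,
$$R_G(\tau)\ge(1-\varepsilon/4-o(1))\,c_\nu mL.$$
The sequence $\tau$ was arbitrary, so this lower bound holds for $\inf_\tau R_G(\tau)$. Comparison with (21) completes the proof. $\square$
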